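# Robust Inference of Symmetric Concepts: A Cube-Root Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Boolean functions of $n$ attributes that depend symmetrically on $d$ unknown ones. The attributes are independent and equal to $1$ with a fixed probability $q\in(0,1)$. We prove that every nonconstant function of this kind has a Fourier coefficient of absolute value at least $2^{-O(d)}$ whose order lies between $1$ and $O(d^{1/3}\log^6 d)$. The only exceptions are parity and its negation for $q=\frac12$. For $q=\frac12$, the best previous bound on the order was $O(d^{0.525})$, obtained by Shpilka and Tal from gaps between primes.

Apart from the exceptions, the relevant attributes can therefore be inferred from $2^{O(d)}\log n$ examples in time $2^{O(d)}n^{O(d^{1/3}\log^6 d)}$. This holds even if the attributes are flipped independently with unknown probabilities bounded by a fixed constant below $\frac12$.

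The same argument shows that every nonconstant symmetric Boolean function of $d$ variables has real degree $d-O(d^{1/3}\log^6 d)$. This improves the bound of von zur Gathen and Roche, including its version under the Riemann hypothesis.

## 1 Introduction

A classification often depends only on how many of a few critical attributes are present. Such concepts are called *symmetric*. Arpe and Reischuk [1] study ranking strategies that find the relevant attributes from logarithmically many examples and tolerate errors in the attribute values. For a symmetric concept, their strategies succeed unless relevant and irrelevant attributes have the same expected score [1, Corollary 1]. Such a tie occurs whenever no single attribute is correlated with the label. Their example is the parity function under the uniform distribution, for which they give a separate algorithm that needs error-free data.

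A tie can be broken by scoring sets of up to $t$ attributes, at a cost of about $n^t$ steps. This raises two questions:

1. How large must $t$ be to handle all symmetric concepts with $d$ relevant attributes, other than parity?
2. Can such a bound be obtained for every bias of the attributes, and in the presence of noise?

The first question has been studied extensively for the uniform distribution. Mossel, O'Donnell, and Servedio [12] obtained $t\approx 2d/3$. Kolountzakis, Lipton, Markakis, Mehta, and Vishnoi [11] reduced this to $O(d/\log d)$. Shpilka and Tal [13] proved $t=O(\Gamma(d)+\sqrt d)$, where $\Gamma(d)$ is the largest gap between consecutive primes up to $d$. It is known that $\Gamma(d)=O(d^{0.525})$ [3]. No information about primes can bring their bound below $\sqrt d$.

We show that $t=O(d^{1/3}\log^6 d)$ suffices for every fixed bias. Section 2 translates the problem into one about integer sequences with small binomial moments. In Section 3 we classify these sequences (Theorem 1). We first show that such a sequence satisfies a short linear recurrence near the centre of the binomial distribution, and that all characteristic roots are roots of unity. We then enlarge the range of validity repeatedly until it covers the whole sequence.

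In Section 4 we deduce the bound on Fourier coefficients (Theorem 2) and a degree bound for polynomials (Theorem 3). Von zur Gathen and Roche [10] proved that a nonconstant polynomial with values in $\{0,1\}$ on $\{0,\dots,N\}$ has degree at least $N-O(\Gamma(N))$, and conjectured $N-O(1)$. The Riemann hypothesis turns their bound into $N-O(\sqrt N\log N)$. Cohen, Shpilka, and Tal [7] considered larger ranges of integer values. Polynomials of bounded degree aside, they obtained degree $N-o(N)$ for the range $\{0,\dots,N\}$, and about $N/3$ for ranges of polynomial size. We obtain $N-O(N^{1/3}\log^6N)$ in all these cases.

Section 5 turns to disturbed samples (Theorem 4). The algorithm there is standard: the behaviour of Fourier coefficients under attribute noise is known from Bshouty, Jackson, and Tamon [6] and from [2]. What is new is the bound on the size of the sets that must be examined.

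Several ideas in Section 3 come from earlier work. The translation to sequences is used in [10, 11, 13]. The guiding analogy is Szegő's theorem [14] that a power series with finitely many distinct coefficients has eventually periodic coefficients if it can be continued across an arc of the unit circle. The use of Chebyshev polynomials to isolate the first nonzero term follows Borwein, Erdélyi, and Kós [5]. The pigeonhole construction goes back to Bloch and Pólya [4], and the estimate for multiple roots is of the type proved by Erdős and Turán [9]. The only deep result we quote is Dobrowolski's theorem [8].

## 2 Preliminaries

We use the terminology of [1]. A *concept* is a function $f:\{0,1\}^n\to\{0,1\}$, and $V^+$ is the set of indices of the attributes on which it depends. A concept with $|V^+|=d$ is *symmetric* if
$$f(x)=a\Big(\sum_{i\in V^+}x_i\Big)$$
for some $a:\{0,\dots,d\}\to\{0,1\}$. It is a *parity concept* if $a$ alternates between $0$ and $1$.

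Throughout, $q\in(0,1)$ is fixed, $p=1-q$, and $\kappa=\min\{p,q\}$. A sample is *IEA($q$)-generated* if its examples $(x;f(x))$ are independent and their attributes are independent with $\Pr(x_i=1)=q$. For $I\subseteq\{1,\dots,n\}$, the (unnormalized) *Fourier coefficient* of *order* $|I|$ is
$$\hat f(I)=\mathbb E\Big[f(x)\prod_{i\in I}(x_i-q)\Big].$$

On sequences $v:\mathbb Z\to\mathbb C$ we use the commuting operators
$$(Sv)(j)=v(j+1),\qquad \Delta=S-1,\qquad U=p+qS .$$
Finite sequences are extended by zero. With the binomial weights $w^{(\nu)}_j=\binom\nu jq^jp^{\nu-j}$, we have $(U^\nu v)(s)=\sum_jw_j^{(\nu)}v(j+s)$. For a polynomial $Q$, we write $\|Q\|_1$ for the sum of the absolute values of its coefficients.

**Proposition 1** *Let $f$ be symmetric and $|I|=\ell$. If $I\not\subseteq V^+$, then $\hat f(I)=0$. Otherwise, $\hat f(I)=(pq)^\ell\,(U^{d-\ell}\Delta^\ell a)(0)$.*

**Proof:** An irrelevant attribute in $I$ contributes an independent factor with mean zero. For the second claim, average over one attribute at a time, using $\mathbb E[a(j+x_i)]=(Ua)(j)$ and $\mathbb E[(x_i-q)a(j+x_i)]=pq\,(\Delta a)(j)$. □

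**Fact 1** For $\nu\ge2$ and $0\le j\le\nu$, the weights $w_j=w_j^{(\nu)}$ satisfy:

(a) $\frac1{\nu+1}\exp\big(-\frac{(j-q\nu)^2}{pq\nu}\big)\le w_j\le\exp\big(-\frac{2(j-q\nu)^2}{\nu}\big)$.

(b) $w_{j+1}/w_j=\frac{(\nu-j)q}{(j+1)p}$. This ratio exceeds $1$ for $j\le q\nu-1$ and is less than $1$ for $j\ge q\nu$.

(c) The sequence $\ln w_j+j^2/\nu$ is concave.

(d) $w_j^{(\nu)}\le p^{-r}w_j^{(\nu+r)}$ for $r\ge0$.

Part (a) consists of the standard entropy and Hoeffding bounds. Part (c) holds because, by (b), the second differences of $\ln w_j$ are at most $-\frac1{j+1}-\frac1{\nu-j+1}\le-\frac2\nu$.

**Fact 2** The Chebyshev polynomial $\mathcal T_k$ satisfies $|\mathcal T_k(u)|\le1$ for $u\in[-1,1]$, and $|\mathcal T_k(u)|\le|2u|^k$ for all other real $u$. For $0<\Lambda<Y$,
$$\mathcal T_k\Big(\frac{Y+\Lambda}{Y-\Lambda}\Big)\ge\max\Big\{1,\ \tfrac12e^{2k\sqrt{\Lambda/Y}}\Big\}.$$

The *Mahler measure* $\mathcal M(A)$ of a monic polynomial $A$ is the product of $\max\{1,|\alpha|\}$ over its roots $\alpha$.

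**Fact 3 (Dobrowolski [8])** There is an absolute constant $c>0$ such that every monic irreducible $A\in\mathbb Z[z]$ of degree $k$, other than $z$ and the cyclotomic polynomials, satisfies $\ln\mathcal M(A)\ge c/\ln^3(k+2)$.

## 3 Integer Sequences with Small Moments

Fix an integer $B\ge0$. In this section, constants may depend on $q$ and $B$, and $N$ is sufficiently large in terms of them. Let
$$\lambda=\ln N,\qquad t=\lceil N^{1/3}\lambda^6\rceil,\qquad w_j=w_j^{(N)} .$$
We consider a sequence $g:\{0,\dots,N\}\to\mathbb Z$ with *moments* $\mu_\ell=(U^{N-\ell}\Delta^\ell g)(0)$. We assume throughout that
$$|g(j)|\le N^B\ \text{ for all } j,\qquad|\mu_\ell|\le(\kappa/2)^N\ \text{ for }0\le\ell<t. \tag{1}$$

**Definition 1** Let $F=U^Ng$. The sequence $g$ is *$T$-flat* if $|F(s)|\le e^{-T}$ for all integers $0\le s\le\sqrt{TN}$.

### 3.1 From Moments to Shifts

For an integer $s\ge0$, define $b_\ell(s)\ge0$ by $\big(\frac{1+py}{1-qy}\big)^s=\sum_{\ell\ge0}b_\ell(s)y^\ell$. Then
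$$\sum_\ell b_\ell(s)\rho^\ell\le e^{2s\rho}\qquad\text{for }0\le\rho\le\tfrac12. \tag{2}$$
Taking $\rho=\frac12$ and using (1), we get for $s\le N/2$
$$\sum_{\ell<t}b_\ell(s)|\mu_\ell|\le2^te^s4^{-N}\le2^{-N}. \tag{3}$$

**Lemma 1** *Let $C_1=5/\sqrt{pq}$. For integers $s\ge0$ and $1\le r\le N/2$,*
$$\Big|F(s)-\sum_{\ell<r}b_\ell(s)\mu_\ell\Big|\le N^{B+2}\Big(\frac{C_1(s+r)}{\sqrt{rN}}\Big)^r .$$

**Proof:** The difference on the left equals $(R(S)g)(0)$, where
$$R(z)=(p+qz)^Nz^s-\sum_{\ell<r}b_\ell(s)(p+qz)^{N-\ell}(z-1)^\ell .$$
Let $|z|=1$ and $p+qz\ne0$. Put $y=\frac{z-1}{p+qz}$, so that $z=\frac{1+py}{1-qy}$. For $\rho=\frac r{2(s+r)}$, inequality (2) gives $\sum_\ell b_\ell(s)\rho^\ell\le e^r$. It follows that
$$\Big|z^s-\sum_{\ell<r}b_\ell(s)y^\ell\Big|\le2e^r(|y|/\rho)^r .$$
Indeed, for $|y|\le\rho$ we bound the tail of the series, and for $|y|>\rho$ we bound $z^s$ and the finite sum separately.

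Let $\xi=|z-1|$. Since $|p+qz|^2=1-pq\xi^2$, maximizing over $\xi$ yields
$$|R(z)|\le2\Big(\frac e\rho\Big)^r\xi^re^{-pqN\xi^2/4}\le2\Big(\frac e\rho\Big)^r\Big(\frac{2r}{e\,pqN}\Big)^{r/2}\le2\Big(\frac{C_1(s+r)}{\sqrt{rN}}\Big)^r .$$
Every coefficient of $R$ obeys the same bound. The claim follows from $\sum_j|g(j)|\le(N+1)N^B$. □

Let $T_0=t/(12C_1)^2$. For $s\le\sqrt{T_0N}$, Lemma 1 with $r=t$ and (3) give $|F(s)|\le2^{-N}+N^{B+2}e^{-2t}$. Hence **$g$ is $T_0$-flat**.

### 3.2 The First Nonzero Term

If an integer sequence vanishes near the centre, then its nonzero term of largest weight cannot be cancelled in all shifted averages.

**Lemma 2** *Let $C_2=12(B+3)^2$ and $\Lambda\ge1$. Let $\nu,r$ be integers with $N/2\le\nu\le2N$ and $C_2\lambda^2N/\Lambda\le r\le\nu$. Let $v$ be an integer sequence with $|v|\le N^{B+1}$ that vanishes for $|j-q\nu|\le\Lambda$. Then every $j\in\{0,\dots,\nu\}$ with $v(j)\ne0$ satisfies*
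$$w^{(\nu)}_j\le N^{3r}\max_{0\le s\le r}|(U^{\nu-r}v)(s)| .$$

**Proof:** In this proof, $w_j$ stands for $w_j^{(\nu)}$. Let $b\in\{0,\dots,\nu\}$ have maximum weight subject to $v(b)\ne0$. If there is no such $b$, nothing has to be shown. Otherwise $\Lambda\le\nu$, and by symmetry we may assume $b>q\nu+\Lambda$.

Let $a$ be the smallest index with $w_a>w_b$. By Fact 1(b), $a\le\lceil q\nu\rceil$. By log-concavity, $w_j>w_b$ for $a\le j<b$, so $v$ vanishes there. Put $y(j)=(j-a)(j-b)$. For every $j\in\{0,\dots,\nu\}$ outside $[a,b]$, we claim that
$$y(j)\ge\Lambda\qquad\text{and}\qquad w_j\le w_b\,e^{1-y(j)/\nu}. \tag{4}$$
The first inequality holds because $y(j)\ge b-a+1$. For $j>b$, apply Fact 1(c) to the chord through $a$ and $b$. Since $w_a>w_b$, this gives $\ln w_j\le\ln w_b-y(j)/\nu$. For $j<a$, use the chord through $a-1$ and $b$, together with $w_{a-1}\le w_b$ and $(j-a+1)(j-b)\ge y(j)-\nu$. This proves (4).

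Let $k=\lfloor r/2\rfloor\ge r/3$, $Y=8k\nu$, and
$$R(j)=\mathcal T_k\Big(\frac{Y+\Lambda-2y(j)}{Y-\Lambda}\Big)\Big/\,\mathcal T_k\Big(\frac{Y+\Lambda}{Y-\Lambda}\Big).$$
Then $\deg R\le r$ and $R(b)=1$. By Fact 2, the denominator is at least $\frac12e^{\sqrt{k\Lambda/(2\nu)}}\ge\frac12N^{B+3}$. For $y(j)\ge\Lambda$, the numerator has absolute value at most $\max\{1,(8y(j)/Y)^k\}\le e^{y(j)/\nu}$. Using (4) and $|v(b)|\ge1$, we obtain
$$\Big|\sum_jw_jR(j)v(j)\Big|\ge w_b\big(1-2e(\nu+1)N^{-2}\big)\ge\frac{w_b}2 .$$

For an upper bound on this sum, write $R(j)=\sum_{i\le r}(\Delta^iR)(0)\binom ji$. By Fact 2, $|R|\le(3N)^{r/2}$ on $[0,\nu]$, so $|(\Delta^iR)(0)|\le2^i(3N)^{r/2}$. Moreover,
$$\sum_jw_j\binom jiv(j)=\binom\nu iq^i\,(U^{\nu-i}v)(i),$$
and $(U^{\nu-i}v)(i)$ is a convex combination of the values $(U^{\nu-r}v)(s)$ with $i\le s\le r$. The claim follows from $2(r+1)(2\nu)^r(3N)^{r/2}\le N^{3r}$. □

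### 3.3 A Recurrence near the Centre

In this subsection we assume that $g$ is $T$-flat for some $T$ with $T_0\le T\le\kappa N$. Let
$$L=\tfrac14\sqrt{pqTN},\qquad W=\{j\in\mathbb Z\mid|j-qN|\le L\}.$$
The choice of $t$ gives $\sqrt N/T_0^{3/2}=O(\lambda^{-9})$. Therefore
$$N/T=O(\lambda^{-9}L)\qquad\text{and}\qquad\sqrt{N/T}=O(\lambda^{-9}T_0). \tag{5}$$
These two estimates are the source of the exponent $\frac13$.

**Lemma 3** *There are an integer $D=O(\lambda^4N/T)$ and a polynomial $Q$ of degree at most $D$, with coefficients in $\{0,\pm1\}$ and $Q(0)\ne0$, such that $Q(S)g$ vanishes on $W$.*

**Proof:** Let $r=\lfloor T/(8\lambda)\rfloor$, $\nu=N+r$, and $\Lambda=C_2\lambda^2N/r=O(\lambda^3N/T)$. For $D<N$, consider the $2^{D+1}$ polynomials $Q$ of degree at most $D$ with coefficients in $\{0,1\}$. The restriction of $Q(S)g$ to $|j-q\nu|\le\Lambda$ has only $e^{O(\lambda\Lambda)}$ possible values. For a suitable $D=O(\lambda\Lambda)$, two of the polynomials thus give the same restriction. By (5), $D=o(L)$.

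Let $Q_0$ be their difference and $v=Q_0(S)g$. Since $D+r\le\sqrt{TN}$, flatness implies $|(U^Nv)(s)|\le(D+1)e^{-T}$ for $0\le s\le r$. By Lemma 2 and Fact 1(d), every $j\in\{0,\dots,N\}$ with $v(j)\ne0$ satisfies
$$w_j\le p^{-r}N^{3r}(D+1)e^{-T}\le e^{-T/2}.$$
On the other hand, every $j$ with $|j-qN|\le2L$ lies in $\{0,\dots,N\}$ and has $w_j\ge e^{-T/4}/(N+1)$ by Fact 1(a). Hence $v$ vanishes at these $j$. Dividing $Q_0$ by the largest possible power of $z$ moves this interval by at most $D\le L$ and gives $Q$. □

Both end coefficients of $Q$ are $\pm1$. Hence there is an *integer* sequence $\tilde g$ on all of $\mathbb Z$ with
$$Q(S)\tilde g=0\qquad\text{and}\qquad\tilde g=g\ \text{ on }W .$$
Let $A$ be the monic polynomial of least degree with $A(S)\tilde g=0$. It is the same over $\mathbb Q$ and over $\mathbb C$. As it divides $Q$, it has integer coefficients and $A(0)=\pm1$.

**Lemma 4** *$A$ is a product of cyclotomic polynomials.*

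**Proof:** Let $k=\deg A\ge1$ and $j_0=\min W$. Consider the Hankel matrices
$$H_s=\big(\tilde g(j_0+s+i+j)\big)_{0\le i,j<k}.$$
We have $H_s=Z^sH_0$, where $Z$ is the companion matrix of $A$. The matrix $H_0$ is nonsingular. Otherwise, for some nonzero $R$ of degree less than $k$, the sequence $R(S)\tilde g$ would vanish at $k$ consecutive places and hence everywhere. Thus $|\det H_0|\ge1$.

Let $s=\lfloor L\rfloor$. The entries of $H_0$ and $H_s$ are values of $g$, so both matrices have operator norm at most $J=DN^B$. Suppose that $A$ has $i$ roots outside the unit disc. The product of the $i$ largest singular values of $H_0^{-1}$ is at most $J^{k-i}/|\det H_0|$. Passing to exterior powers, we get
$$\mathcal M(A)^s\le\|\wedge^iZ^s\|\le\|\wedge^iH_s\|\cdot\|\wedge^iH_0^{-1}\|\le J^k .$$
By (5), $\ln\mathcal M(A)=O(D\lambda/L)=O(\lambda^{-4})$. By Fact 3, a noncyclotomic irreducible factor would contribute $\Omega(\lambda^{-3})$. □

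Write $A=\prod_k\Phi_k^{e_k}$, where $\Phi_k$ is the $k$-th cyclotomic polynomial, and let $G=\prod_k(z^k-1)^{e_k}$. Then $G(S)\tilde g=0$. It is essential that the number of factors of $G$ is only about the square root of $D$.

**Lemma 5** *We have $\deg G=O(\lambda^5N/T)$ and $M:=1+\sum_ke_k=O(\lambda^4\sqrt{N/T})$.*

**Proof:** Euler's function satisfies $\varphi(k)\ge k/(1+\log_2k)$. So $k=O(\lambda\varphi(k))$ whenever $e_k>0$, and $\deg G=O(\lambda D)$.

For $1\le i\le D$, let $n_i$ be the number of distinct roots of $A$ with multiplicity at least $i$. Put $\rho=i/(8D)$. For $|z|=1$, let $n_i(z)$ count those of these roots that lie within distance $\rho$ of $z$. Jensen's inequality for the disc of radius $2\rho$ around $z$ gives
$$\ln|Q(z)|+i\,n_i(z)\ln2\le\ln(D+1)+i/4 .$$
Together with $|Q(z)|\le D+1$, this shows that $\ln|Q(z)|\le\ln(D+1)-0.4\,i\,n_i(z)$ on the whole unit circle. The mean of $\ln|Q|$ over the circle is at least $\ln|Q(0)|=0$, and the mean of $n_i(z)$ is at least $n_i\rho/\pi$. Hence $n_i=O(D\lambda/i^2)$.

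If $x_i$ indices $k$ have $e_k\ge i$, then their sum is at least $x_i^2/2$ and at most $O(\lambda n_i)$. So $x_i=O(\lambda\sqrt D/i)$, and $\sum_ke_k=\sum_ix_i=O(\lambda^2\sqrt D)$. □

**Lemma 6** *There is a decomposition $\tilde g=\sum_\zeta g_\zeta$, indexed by the distinct roots of $G$, with $(S-\zeta)^Mg_\zeta=0$ and the following properties.*

*(a) $g_\zeta=\Pi_\zeta(S)\tilde g$ for a polynomial $\Pi_\zeta$ with $\deg\Pi_\zeta<\deg G$ and $\|\Pi_\zeta\|_1\le N^{O(M)}$.*

*(b) $|((S-\zeta)^ig_\zeta)(j)|\le N^{O(M)}$ for $0\le i<M$ and $0\le j\le2N$.*

**Proof:** Let $\zeta$ have multiplicity $u$, and let $G_\zeta=G/(z-\zeta)^u$. Define $\Pi_\zeta$ as $G_\zeta$ times the Taylor polynomial of degree $u-1$ of $1/G_\zeta$ at $\zeta$. Then $\sum_\zeta\Pi_\zeta\equiv1\pmod G$, which gives the decomposition.

The polynomial $G_\zeta$ is a product of fewer than $M$ factors. Each is of the form $z^k-1$ with $\zeta^k\ne1$, or of the form $(z^k-1)/(z-\zeta)$, where $k\le N$. So $\|G_\zeta\|_1\le N^M$. At $\zeta$, the factors of the first kind have absolute value at least $4/N$, and those of the second kind have absolute value $k$. On the disc $|z-\zeta|\le N^{-3}$, their derivatives are bounded by $2N$ and $N^2$, respectively. Thus $|G_\zeta|\ge N^{-M}$ on this disc, and Cauchy's estimates give (a).

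For $j=\lceil qN\rceil$, part (b) follows from (a): since $M+\deg G=o(L)$, only values of $\tilde g$ on $W$ are involved. To pass to other $j$, use that for every $s\in\mathbb Z$,
$$S^s=\sum_{i<M}\binom si\zeta^{s-i}(S-\zeta)^i$$
holds on the kernel of $(S-\zeta)^M$. □

### 3.4 Enlarging the Range

**Lemma 7** *There is a constant $c_0\in(0,\kappa]$ such that the following holds. If $g$ is $T$-flat and $T_0\le T\le c_0N$, then $g$ is $2T$-flat.*

**Proof:** We use the objects of Section 3.3. Let $K$ be a large constant depending only on $q$, and put
$$\theta=\sqrt{KT/N},\qquad\tau=\lfloor T_0\rfloor,\qquad\sigma=\lambda^6N/T,\qquad E=\lambda^6\sqrt{N/T}.$$
We choose $c_0$ after $K$, so that $\theta$ is below any required constant. By (5) and Lemma 5,
$$E=o(\tau),\qquad\sigma=o(L),\qquad\sigma\theta=\sqrt K\,E,\qquad N^{O(M)}\le e^E .$$

Let $h=g-\tilde g$. This sequence vanishes on $W$, and $|h|\le N^{O(M)}$ on $[0,2N]$. Put $c_{\zeta,i}=((S-\zeta)^ig_\zeta)(0)$. We measure the parts of $g=h+\sum_\zeta g_\zeta$ by
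$$\omega_0=\max\{w_j\mid0\le j\le N,\ h(j)\ne0\},\qquad\omega_\zeta=|p+q\zeta|^N\max_{i<M}|c_{\zeta,i}| ,$$
where an empty maximum is $0$. Let $\omega$ be the largest of $e^{-KT}$, $\omega_0$, and the $\omega_\zeta$ with $|\zeta-1|\le\frac12$.

*Step 1: There is a constant $C_3$, depending only on $q$, such that*
$$|\mu_\ell|\le\omega\,e^E(C_3\theta)^\ell\qquad\text{for }0\le\ell\le KT. \tag{6}$$

Consider $P(x)=((U+x\Delta)^Ng)(0)=\sum_\ell\binom N\ell\mu_\ell x^\ell$. The decomposition of $g$ gives
$$\begin{aligned}P(x)={}&\sum_{j=0}^Nh(j)\,w_j\Big(1+\frac xq\Big)^j\Big(1-\frac xp\Big)^{N-j}\\&+\sum_\zeta\sum_{i<M}c_{\zeta,i}\binom Ni(q+x)^i\big(p+q\zeta+x(\zeta-1)\big)^{N-i}.\end{aligned}$$
Let $x\in\mathbb C$ with $|x|=\rho\le\theta$, and put $C_4=4/(pq)$.

In the first sum, write $|j-qN|=\xi N$. Since $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$, the product of the two powers has absolute value at most
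$$\exp\Big(\frac{N\xi\rho}{pq}+\frac{N\rho^2}{2\kappa^2}\Big).$$
If $\xi\le C_4\theta$, we use that $w_j\le\omega$ whenever $h(j)\ne0$. If $\xi>C_4\theta$, we use $w_j\le e^{-2N\xi^2}$, which bounds the term by $N^{O(M)}e^{-N\theta^2}$.

In the second sum, write $\xi=|\zeta-1|$. If $\xi\le C_4\theta\le\frac12$, then $|p+q\zeta|\ge\frac12$, and the term is at most $N^{O(M)}\omega_\zeta e^{2C_4N\theta\rho}$. If $\xi>C_4\theta$, then
$$|p+q\zeta+x(\zeta-1)|\le1-pq\xi^2/2+\rho\xi\le1-pq\xi^2/4,$$
and the term is again at most $N^{O(M)}e^{-N\theta^2}$.

As $e^{-N\theta^2}=e^{-KT}\le\omega$, we have $|P(x)|\le\omega e^Ee^{CN\theta\rho}$ with $C$ depending only on $q$. For $\ell=0$, take $x=0$. For $\ell\ge1$, apply Cauchy's estimate with $\rho=\ell/(N\theta)\le\theta$ and use $\binom N\ell\ge(N/\ell)^\ell$. This proves (6) with $C_3=e^C$.

Next, apply Lemma 1 with $r=\lfloor KT\rfloor$. For large $K$ and small $\theta$ we have $C_1(2/\sqrt K+\theta)\le e^{-4}$, and so
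$$|F(s)|\le\sum_{\ell<r}b_\ell(s)|\mu_\ell|+e^{-3KT}\qquad\text{for }0\le s\le\sqrt{2TN}. \tag{7}$$

*Step 2: If $\omega=e^{-KT}$, then $g$ is $2T$-flat.*

By (2), (6), and (7), for $s\le\sqrt{2TN}$,
$$|F(s)|\le\exp\big(-KT+E+3C_3\sqrt K\,T\big)+e^{-3KT}\le e^{-2T},$$
provided that $K\ge3C_3\sqrt K+4$. We now fix $K$. It remains to show that neither $\omega_0$ nor any $\omega_\zeta$ with $|\zeta-1|\le\frac12$ equals $\omega$.

*Step 3: We have*
$$|F(s)|\le\omega e^{-\tau}\qquad\text{for }0\le s\le\sigma. \tag{8}$$

By (3), the terms of (7) with $\ell<\tau$ contribute at most $2^{-N}\le e^{-3KT}\le\omega e^{-2\tau}$. By (6) and (2), the terms with $\ell\ge\tau$ contribute at most
$$\omega e^{E-2\tau}\sum_\ell b_\ell(s)(e^2C_3\theta)^\ell\le\omega e^{-2\tau+O(E)} .$$
Since $E=o(\tau)$, inequality (8) follows.

*Step 4: We have $\omega_0\le\omega e^{-\tau+E}<\omega$.*

Suppose that $\omega_0=w_b$ with $h(b)\ne0$. By Fact 1(b), $h$ vanishes on $W$ and at all places between $W$ and $b$. Let $v=Q(S)g=Q(S)h$. If $b$ lies to the left of $W$, then $v(b)=\pm h(b)$. If it lies to the right, then $v(b-\deg Q)=\pm h(b)$. In both cases, $v(j)\ne0$ for some $j$ with $w_j\ge\omega_0$.

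Apply Lemma 2 with $\Lambda=L/2$, $r_1=\lceil C_2\lambda^2N/\Lambda\rceil=O(\lambda^2\sqrt{N/T})$, and $\nu=N+r_1$. This is possible because $v$ vanishes on $W$ and $r_1\le L/2$. Since $r_1+D\le\sigma$, inequality (8) and Fact 1(d) yield
$$\omega_0\le p^{-r_1}N^{3r_1}(D+1)\,\omega e^{-\tau}\le\omega e^{-\tau+E}.$$

*Step 5: We have $\omega_\zeta<\omega$ whenever $|\zeta-1|\le\frac12$.*

Let $0\le s\le\sigma$, and consider $(U^Nh)(s)=\sum_jw_jh(j+s)$. If $|j-qN|>\theta N$, then $w_j\le e^{-2KT}\le\omega e^{-\tau}$. Otherwise $j+s\le N$, and all ratios of consecutive weights between $j$ and $j+s$ are $e^{O(\theta)}$ by Fact 1(b). So $h(j+s)\ne0$ implies $w_j\le\omega_0e^{O(E)}$. With Step 4 and (8), we obtain
$$|(U^N\tilde g)(s)|\le|F(s)|+|(U^Nh)(s)|\le\omega e^{-\tau+O(E)}\qquad\text{for }0\le s\le\sigma .$$
Since $M+\deg G\le\sigma$, Lemma 6(a) gives
$$|((S-\zeta)^iU^Ng_\zeta)(0)|\le\omega e^{-\tau+O(E)}\qquad\text{for }0\le i<M .$$
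On the kernel of $(S-\zeta)^M$, the operator $U^N$ has the inverse
$$(p+q\zeta)^{-N}\sum_{k<M}\binom{-N}k\Big(\frac q{p+q\zeta}\Big)^k(S-\zeta)^k .$$
The coefficients in this sum are at most $N^{O(M)}$ in absolute value. Hence $\omega_\zeta\le\omega e^{-\tau+O(E)}<\omega$.

By Steps 4 and 5, $\omega=e^{-KT}$, and Step 2 applies. □

### 3.5 The Classification

**Theorem 1** *Fix $q\in(0,1)$ and an integer $B\ge0$, and let $N$ be sufficiently large. Let $g:\{0,\dots,N\}\to\mathbb Z$ satisfy $|g|\le N^B$ and*
$$|(U^{N-\ell}\Delta^\ell g)(0)|\le(\kappa/2)^N\qquad\text{for }0\le\ell<\lceil N^{1/3}\ln^6N\rceil .$$
*Then $(-1)^jg(j)$ agrees on $\{0,\dots,N\}$ with a polynomial of degree at most $B$.*

**Proof:** The sequence $g$ is $T_0$-flat. By Lemma 7, it is $T$-flat for some $T\in(c_0N/2,c_0N]$. Take $Q$, $\tilde g$, and $A$ from Section 3.3 for this $T$. Now $D=O(\lambda^4)$ and $L=\Omega(N)$.

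From $S=U+p\Delta$ and $1=U-q\Delta$ we get $S^s=(U+p\Delta)^s(U-q\Delta)^{k-s}$. Therefore
$$|(U^{N-k}g)(s)|\le2^k(\kappa/2)^N\qquad\text{for }0\le s\le k<t. \tag{9}$$

We first show that the recurrence holds on the whole range. Apply Lemma 2 to $v=Q(S)g$ with $\nu=N-\deg Q$, $\Lambda=L/2$, and $r=O(\lambda^2)$. If $v(j)\ne0$ for some $0\le j\le\nu$, then (9) with $k=r+\deg Q$ gives
$$\kappa^N\le w_j^{(\nu)}\le N^{3r}(D+1)\,2^{r+D}(\kappa/2)^N,$$
which is false. So $v$ vanishes on $\{0,\dots,\nu\}$, and $g=\tilde g$ on $\{0,\dots,N\}$.

Next, suppose that $\Phi_k$ divides $A$ for some $k\ne2$. Let $\zeta=e^{2\pi\mathrm i/k}$. Then $|\zeta-1|^2\le3$, so $|p+q\zeta|\ge\frac12$. Put $R=A/(z-\zeta)$. By minimality of $A$, we have $(R(S)\tilde g)(j)=c\,\zeta^j$ with $c\ne0$.

The number $c=(R(S)g)(0)$ is an algebraic integer of degree at most $D$. Since $R$ and its conjugates are monic with all roots on the unit circle, their $\|\cdot\|_1$-norms are at most $2^D$. Thus all conjugates of $c$ have absolute value at most $2^DN^B$. Taking the field norm gives $|c|\ge(2^DN^B)^{-D}=e^{-O(\lambda^8)}$. But by (9),
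$$|c|\,2^{-N}\le|(U^{N-D}R(S)\tilde g)(0)|\le4^D\,4^{-N},$$
a contradiction.

By Lemma 4, $A$ is therefore a power of $z+1$. So $(-1)^jg(j)=P(j)$ for an integer-valued polynomial $P$ that is zero or has degree $k<D$. Suppose that $k\ge B+1$, and let $H=\lfloor N/k\rfloor$. The constant $\Delta^kP$ is a nonzero integer, so
$$H^k\le|((S^H-1)^kP)(0)|\le2^kN^B .$$
This implies $(N/(4D))^{B+1}\le N^B$, which is false. Hence $k\le B$. □

## 4 Symmetric Concepts and Polynomials

**Theorem 2 (Fourier coefficients)** *For every $q\in(0,1)$ there are constants $C>0$ and $0<\beta\le1$ with the following property. Let $f$ be a symmetric concept with $d\ge1$ relevant attributes. If $q=\frac12$, assume that $f$ is not a parity concept. Then there is an order $\ell$ with $1\le\ell\le d$ and*
$$\ell\le t_q(d):=\lceil C\,d^{1/3}\ln^6(d+1)\rceil$$
*such that $|\hat f(I)|\ge\beta^d$ for every $I\subseteq V^+$ with $|I|=\ell$.*

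**Proof:** Let $N=d-1$ and $g(j)=a(j+1)-a(j)$ for $0\le j\le N$. By Proposition 1, a set $I\subseteq V^+$ of size $\ell\ge1$ has $\hat f(I)=(pq)^\ell\mu_{\ell-1}$.

Let $d$ be large. If $f$ is not a parity concept, then $(-1)^jg(j)$ is not constant. Theorem 1 with $B=0$ provides an order $\ell\le\lceil N^{1/3}\ln^6N\rceil$ with $|\mu_{\ell-1}|>(\kappa/2)^N$. So $|\hat f(I)|\ge(pq\kappa/2)^d$. If $f$ is a parity concept and $q\ne\frac12$, then $|\mu_0|=|p-q|^N$, and we take $\ell=1$.

Only finitely many pairs $(d,a)$ remain. Each gives a nonconstant function, which has a nonzero Fourier coefficient of some positive order. These cases are covered by enlarging $C$ and reducing $\beta$. □

The exception is necessary. For $q=\frac12$, all Fourier coefficients of a parity concept of orders $1,\dots,d-1$ vanish.

**Theorem 3 (Polynomials)** *Fix an integer $B\ge0$, and let $N$ be sufficiently large. If a real polynomial $P$ takes integer values of absolute value at most $N^B$ on $\{0,\dots,N\}$, then*
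$$\deg P\le B\qquad\text{or}\qquad\deg P>N-\lceil N^{1/3}\ln^6N\rceil .$$

**Proof:** Let $t=\lceil N^{1/3}\ln^6N\rceil$ and suppose that $\deg P\le N-t$. Take $q=\frac12$ and $g(j)=(-1)^jP(j)$. For $\ell<t$,
$$(U^{N-\ell}\Delta^\ell g)(0)=\pm2^{\ell-N}\big((1+S)^\ell\Delta^{N-\ell}P\big)(0)=0 .$$
By Theorem 1, $\deg P\le B$. □

The real degree of a symmetric Boolean function equals the degree of the polynomial interpolating $a$. The case $B=0$ thus gives the following.

**Corollary 1** *Every nonconstant symmetric Boolean function of $d\ge2$ variables has real degree $d-O(d^{1/3}\log^6d)$.*

## 5 Robust Inference

As in [1], a sample is *$(\delta_1,\dots,\delta_n)$-disturbed* if, after the labels have been computed, each entry of attribute $i$ is flipped independently with probability $\delta_i$. We denote the observed entries by $\tilde x_i(k)$.

The algorithm in Figure 1 compares the examples in pairs. It needs $q$, an upper bound $d$ on the number of relevant attributes, and an upper bound $\delta<\frac12$ on the error probabilities. It does not need the $\delta_i$ themselves.

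```
Algorithm Subset Scoring

input (x~_1(k), ..., x~_n(k); y(k)), k = 1,...,m (m even), d, δ
η := (β(1 − 2δ))^d
for each I ⊆ {1,...,n} with 1 ≤ |I| ≤ t_q(d) do
    score(I) := (2/m) Σ_{k=1..m/2} y(2k) Π_{i∈I} (x~_i(2k) − x~_i(2k−1))
output the union of all I with |score(I)| > η/2
```

Figure 1: Algorithm SUBSET SCORING

**Theorem 4** *Fix $q\in(0,1)$, $0\le\delta<\frac12$, and $c>0$. Let $f$ be a symmetric concept with at most $d$ relevant attributes, where $d\ge2$. If $q=\frac12$, assume that $f$ is not a parity concept. Let the sample be IEA($q$)-generated and $(\delta_1,\dots,\delta_n)$-disturbed with all $\delta_i\le\delta$. Then* SUBSET SCORING *outputs exactly $V^+$ with probability at least $1-n^{-c}$, provided that*
$$m\ge16\,\big(\beta(1-2\delta)\big)^{-2d}\big((t_q(d)+c)\ln n+\ln2\big).$$
*Thus $2^{O(d)}\log n$ examples and time $2^{O(d)}n^{O(d^{1/3}\log^6d)}$ suffice.*

**Proof:** The attributes of example $2k-1$ are independent of each other and of example $2k$. Moreover, $\mathbb E[\tilde x_i\mid x]-\mathbb E\tilde x_i=(1-2\delta_i)(x_i-q)$. Hence
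$$\mathbb E[\mathrm{score}(I)]=\hat f(I)\prod_{i\in I}(1-2\delta_i).$$
By Proposition 1, this is zero unless $I\subseteq V^+$. By Theorem 2, every relevant attribute belongs to an examined set whose expected score has absolute value at least $\eta$.

Each score is an average of $m/2$ independent variables with values in $[-1,1]$. By Hoeffding's inequality, it deviates from its mean by $\eta/2$ or more with probability at most $2e^{-m\eta^2/16}$. At most $n^{t_q(d)}$ sets are examined, so a union bound proves the claim. □

Without noise, the exceptional concepts can be handled by linear algebra, as in [1, Section 8].

**Corollary 2** *From undisturbed, uniformly distributed examples, every symmetric concept with at most $d$ relevant attributes ($d\ge2$) can be identified exactly, with high probability, in time $2^{O(d)}n^{O(d^{1/3}\log^6d)}$.*

**Proof:** Draw $O(2^dn)$ examples and test by Gaussian elimination whether an affine function over $\mathrm{GF}(2)$ explains them. An affine function different from $f$ disagrees with $f$ with probability at least $2^{-d}$. By a union bound over the $2^{n+1}$ affine functions, with high probability none other than $f$ passes the test. If $f$ is affine, it has been found. Otherwise, Theorem 4 yields $V^+$, and the values of $a$ can be read off from $2^{O(d)}\log n$ further examples. □

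## 6 Conclusions and Further Research

For every fixed bias, sets of $O(d^{1/3}\log^6d)$ attributes reveal all relevant attributes of a symmetric concept, except for parity concepts under the uniform distribution. This remains true under independent attribute errors whose unknown rates are bounded away from $\frac12$. The underlying classification of integer sequences also improves the degree bounds for symmetric Boolean functions and for polynomials with polynomially bounded integer values.

We have not proved the conjecture of von zur Gathen and Roche, and it remains open whether sets of constant size always suffice for inference. The logarithmic factor has not been optimized. The exponent $\frac13$, however, is where the present argument stops. From $t$ small moments it produces a recurrence of order about $N/t$ on an interval of length about $\sqrt{tN}$, and this is informative only if the order is smaller than the length.

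It would also be interesting to make the constants uniform in $q$, and to treat concepts that are symmetric within each of several groups of attributes.

## References

[1] J. Arpe, R. Reischuk, Robust Inference of Relevant Attributes. Technical Report SIIM-TR-A-03-12, Universität zu Lübeck, 2003.

[2] J. Arpe, R. Reischuk, Learning Juntas in the Presence of Noise. *Theoret. Comput. Sci. 384* (2007), 2–21.

[3] R. Baker, G. Harman, and J. Pintz, The Difference between Consecutive Primes, II. *Proc. London Math. Soc. 83* (2001), 532–562.

[4] A. Bloch, G. Pólya, On the Roots of Certain Algebraic Equations. *Proc. London Math. Soc. 33* (1932), 102–114.

[5] P. Borwein, T. Erdélyi, and G. Kós, Littlewood-Type Problems on $[0,1]$. *Proc. London Math. Soc. 79* (1999), 22–46.

[6] N. Bshouty, J. Jackson, and C. Tamon, Uniform-Distribution Attribute Noise Learnability. *Inform. and Comput. 187* (2003), 277–290.

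[7] G. Cohen, A. Shpilka, and A. Tal, On the Degree of Univariate Polynomials over the Integers. *Combinatorica 37* (2017), 419–464.

[8] E. Dobrowolski, On a Question of Lehmer and the Number of Irreducible Factors of a Polynomial. *Acta Arith. 34* (1979), 391–401.

[9] P. Erdős, P. Turán, On the Distribution of Roots of Polynomials. *Ann. of Math. 51* (1950), 105–119.

[10] J. von zur Gathen, J. Roche, Polynomials with Two Values. *Combinatorica 17* (1997), 345–362.

[11] M. Kolountzakis, R. Lipton, E. Markakis, A. Mehta, and N. Vishnoi, On the Fourier Spectrum of Symmetric Boolean Functions. *Combinatorica 29* (2009), 363–387.

[12] E. Mossel, R. O'Donnell, and R. Servedio, Learning Functions of $k$ Relevant Variables. *J. CSS 69* (2004), 421–434.

[13] A. Shpilka, A. Tal, On the Minimal Fourier Degree of Symmetric Boolean Functions. *Combinatorica 34* (2014), 359–377.

[14] G. Szegő, Über Potenzreihen mit endlich vielen verschiedenen Koeffizienten. *Sitzungsber. Preuss. Akad. Wiss.* (1922), 88–91.
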